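# Diminishing Distance in Embedding Space: The Smallest Cap Sets the Cost of LLM Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Shin, Yang, Xu and Hajiaghayi (2025) base their theory of tokenized bandits on *diminishing distance with more commons* (DDMC): a shared next token never moves two sequences farther apart. Their theorems impose DDMC on a scalar utility, and their decoder makes $O(nL)$ embedding calls for $n$ tokens and length $L$. Their experiments also measure DDMC in $\ell_p$ distances between embeddings. We determine what this second version of the assumption can deliver, for every norm on $\mathbb R^d$.

Let $\mu(\eta)$ be the relative volume of the smallest cap of height $\eta$ of the unit ball. We prove that, for fixed $d$, finding an $\varepsilon$-optimal response takes $\tilde\Theta\big(n\varepsilon^{-d}/\mu(1/L)\big)$ calls, provided $L$ is at least a large multiple of $\log_n(L/\varepsilon)$. The dependence on length is therefore $L^{(d+1)/2}$ for $\ell_2$ and $L^d$ for $\ell_1$ and $\ell_\infty$, and every exponent in between occurs. It is linear only when $d=1$. As an application, we obtain the trade-off between regret and embedding calls in tokenized linear bandits.

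## 1 Introduction

Decoding-time alignment steers a frozen large language model (LLM) toward a user's preference by changing how responses are searched for. There are exponentially many responses, so any guarantee needs structure. Shin et al. (2025) proposed DDMC, which says that appending the same token to two sequences of equal length does not increase their utility gap. Under DDMC and auxiliary assumptions, they analyze greedy algorithms that inspect $O(nL)$ embeddings per response.

To support the assumption, they measure how gaps decay, on average, as a common suffix grows. They do so for one linear functional of the embedding and for the $\ell_1,\ell_2,\ell_3,\ell_4$ distances between embeddings, which they present as a generalization. The norm version is attractive for personalization because it is a property of the frozen model alone, whereas the scalar version depends on the unknown user. Their theorems do not cover it.

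We ask how far their guarantees can be extended to this version, and whether the choice of distance matters. We make three contributions.

- We give a decoder that works for every norm. For fixed $d$, it improves on the standard $O(nL^{d+1}\varepsilon^{-d})$ discretization bound by a factor between $L$ and $L^{(d+1)/2}$.
- For every norm, we construct instances on which no randomized adaptive decoder does essentially better. One geometric quantity, the volume of the smallest cap, governs both bounds.
- We deduce that $O(nL)$ calls per round force linear regret for long responses, already in dimension two.

Section 2 gives the setup, Section 3 the decoder, Section 4 the lower bound, and Section 5 the applications. Related work is in Appendix A and all proofs are in Appendix B.

### 1.1 Overview of results, assumptions, and implications

For a fixed norm on $\mathbb R^d$, the optimal number of calls is as follows.

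| Norm | Calls for an $\varepsilon$-optimal response |
|---|---|
| Any norm | $n\,\varepsilon^{-d}/\mu(1/L)$ |
| $\ell_p$, $2\le p<\infty$ | $n\,\varepsilon^{-d}L^{(d+1)/2}$ |
| $\ell_p$, $1<p<2$ | $n\,\varepsilon^{-d}L^{1+(d-1)/p}$ |
| $\ell_1$, $\ell_\infty$, any polyhedral norm | $n\,\varepsilon^{-d}L^{d}$ |

When each call extends a previously seen prefix by one token, these rates are tight up to a factor $O(\lceil\log_n(L/\varepsilon)\rceil^{2d})$. This factor is constant if $n\ge(L/\varepsilon)^{\Omega(1)}$. For $n\ge100$, allowing calls to arbitrary sequences saves at most one more logarithm.

All norms on $\mathbb R^d$ have covering numbers of the same order, so covering numbers cannot explain the table. The difficulty is that a decoder must preserve distances of order $\varepsilon$ to within about $\varepsilon/L$ at each level. The cost of doing so depends on the shape of the unit sphere at depth $1/L$.

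## 2 Problem Setup

Let $\mathcal V$ be a set of $n\ge2$ tokens and let $L\ge2$. A *response* is a sequence $\mathbf y$ of at most $L$ tokens. The closing end-of-sequence symbol is implicit, and $\mathbf y{:}\tau$ denotes concatenation.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with unit ball $B$ and dual norm $\|\cdot\|_*$. Each response has an embedding $e(\mathbf y)\in B$ and a utility $u(\mathbf y)=\langle\theta,e(\mathbf y)\rangle$, where $\|\theta\|_*\le1$. A response is *$\varepsilon$-optimal* if its utility is within $\varepsilon$ of the maximum.

**Assumption 2.1 (Norm-DDMC).** Whenever $|\mathbf y|=|\mathbf z|<L$ and $\tau\in\mathcal V$,
$$\|e(\mathbf y{:}\tau)-e(\mathbf z{:}\tau)\|\le\|e(\mathbf y)-e(\mathbf z)\|.$$

For $d=1$ and $e=u$, this is the DDMC inequality of Shin et al. For $d\ge2$ it does not imply scalar DDMC of $u$, so our lower bound limits extensions of their theorems without contradicting them.

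**Embedding calls.** A *call* to $\mathbf y$ returns $e(\mathbf y)$, and $e(\emptyset)$ is free. A *sequential* decoder may call $\mathbf y{:}\tau$ only after it has seen $e(\mathbf y)$. This counts forward passes with unlimited caching and backtracking, and it includes greedy, beam, lookahead and tree search. A *random-access* decoder may call any sequence.

Decoders may be randomized and adaptive. We require that a decoder has called the response it outputs, which costs at most $L$ extra sequential calls or one extra random-access call. We count only calls, not other computation.

**Discussion.** Access to embeddings is necessary. In $\ell_p^2$, hide a sequence $\mathbf o$ of length $L$. Set $e(\mathbf y)=(\mathbf 1\{\mathbf y\text{ is a prefix of }\mathbf o\},0)$ for $|\mathbf y|<L$, and $e(\mathbf y)=(0,\mathbf 1\{\mathbf y=\mathbf o\})$ for $|\mathbf y|=L$. Norm-DDMC holds. For $\theta=(0,1)$, the utility is the indicator of $\mathbf o$, so a decoder that sees only utilities needs $\Omega(n^L)$ queries.

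**Definition 2.2 (Smallest cap).** For $0<\eta\le1$,
$$\mu(\eta)=\min_{\|\varphi\|_*=1}\frac{\operatorname{vol}\{z\in B:\langle\varphi,z\rangle\ge1-\eta\}}{\operatorname{vol}B}.$$

## 3 Decoding under Norm-DDMC

The standard approach keeps an $(\varepsilon/L)$-net of the candidate embeddings at each level. We instead let a discarded point lose order $\varepsilon$ if it is close to the candidates, but only order $\varepsilon/L$ if it is already far from them.

Write $B(x,R)=x+RB$. Given a finite nonempty set $C\subset B$, call $(x,c)$ a *tight pair* if $c\in C$ and
$$\|x-c\|=\operatorname{dist}(x,C)=2R(1-\eta).$$
Its *lens* is $B(x,R)\cap B(c,R)$. The set $\mathrm{Prune}(C,R,\eta)$ is the union of

1. a maximal subset of $C$ whose pairwise distances exceed $R$, and
2. the points $c$ of a maximal family of tight pairs with pairwise disjoint lenses.

> **Algorithm 1: LensBeam**
>
> Set $Y_0=\{\emptyset\}$. For $k=1,\dots,L$:
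>
> 1. Call $\mathbf y{:}\tau$ for all $\mathbf y\in Y_{k-1}$ and $\tau\in\mathcal V$. Let $C_k$ be the set of answers.
> 2. Let $Y_k$ contain one of these sequences for each point of $\mathrm{Prune}(C_k,\varepsilon/5,1/L)$.
>
> Return $Y=Y_0\cup\dots\cup Y_L$.

**Theorem 3.1.** *Assume norm-DDMC and let $0<\varepsilon\le1$. LensBeam makes at most*
$$n\,\frac{(36/\varepsilon)^d}{\mu(1/L)}$$
*sequential calls, and the embedding of every response is within $\varepsilon$ of $e(Y)$. In particular, $Y$ contains an $\varepsilon$-optimal response for every $\theta$.*

The proof has three steps.

*Step 1 (Lenses are large).* Each lens has volume at least $2^{-d}$ times that of a smallest cap of a ball of radius $R$.

*Step 2 (Lenses lie in a thin shell).* On every lens, the distance to $C$ is between $R(1-2\eta)$ and $R$. Comparing volumes bounds the number of disjoint lenses.

*Step 3 (Errors accumulate slowly).* If two lenses meet, one pair's candidate can replace the other's at a loss of $2R\eta$. Only these losses add up across levels.

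## 4 A Matching Lower Bound

Our main result shows that the smallest cap is the true obstruction, for every norm.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Take any norm on $\mathbb R^d$ and any $0<\varepsilon\le1/100$. Let $h=\lceil d\log_n(L/\varepsilon)\rceil$, suppose that $L\ge600h$, and put*
$$Q_0=n\,\frac{\big(c/(h^2\varepsilon)\big)^d}{\mu(1/L)}.$$
*There are a known $\theta$ and a distribution over norm-DDMC embeddings, with nonnegative utilities, on which each of the following finds an $\varepsilon$-optimal response with probability less than $2/3$:*

*(a) any sequential decoder with at most $Q_0$ calls;*

*(b) if $n\ge100$, any random-access decoder with at most $Q_0/\ln(nL/\varepsilon)$ calls.*

**Discussion.** When $h=1$, Theorems 3.1 and 4.1(a) agree up to an absolute rescaling of $\varepsilon$, uniformly over all dimensions and norms. Some lower bound on $L$ is necessary, since $2n^L$ calls reveal the whole instance.

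The construction has four steps.

*Step 1 (Separated offsets).* Let $v$ be an apex of a smallest cap. Progress is stored as a height along $v$, and blocks of tokens move the embedding sideways. If two sideways offsets differ by more than the scaled base of the cap, DDMC allows the next token to raise one sequence above the other. A smaller cap leaves room for more offsets.

*Step 2 (Stages).* In each of about $L/h$ stages, a few hidden choices of offset and token give a small gain. An $\varepsilon$-optimal response must find such a choice in a constant fraction of the stages.

*Step 3 (Lanes).* We stack about $1/\varepsilon$ independent copies along $v$. One copy pays a final bonus, which is visible only after that copy has been solved.

*Step 4 (Masking).* A random-access call tests a guess in every stage at once. Small Gaussian perturbations of the gains remove this advantage, up to a logarithm.

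## 5 Applications

### 5.1 LLM alignment

In the tokenized linear bandit, a query $x_t$ arrives in each round $t\le T$. The learner makes calls to $e(x_t,\cdot)$ and submits a response $\mathbf y_t$ that it has called. It then observes $\langle\theta,e(x_t,\mathbf y_t)\rangle$ plus bounded, conditionally centered noise. The vector $\theta$ is unknown, and regret is measured against the best response in each round.

**Corollary 5.1.** *Fix the norm, and suppose that every $e(x,\cdot)$ satisfies norm-DDMC.*

*(a) With $n(36/\varepsilon)^d/\mu(1/L)$ sequential calls per round, expected regret $\varepsilon T+O(\sqrt T\log T)$ is achievable. The hidden constant does not depend on $n$, $L$ or $\varepsilon$.*

*(b) Under the hypotheses of Theorem 4.1, any learner restricted in each round to either budget of that theorem has worst-case expected regret at least $\varepsilon T/3$, even if it knows $\theta$.*

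Part (a) needs neither the small single-level deviation assumption nor the prefix-norm assumption of Shin et al. For $L$ at least a large multiple of $\log_n(LT)$, the two parts show that $\tilde O(\sqrt T)$ regret costs $\tilde\Theta\big(nT^{d/2}/\mu(1/L)\big)$ sequential calls per round.

### 5.2 LLM decoding

The table in Section 1.1 follows from these estimates.

**Proposition 5.2.** *For a fixed norm, as $\eta\to0$:*

*(a) $\mu(\eta)=\Omega(\eta^d)$ and $\mu(\eta)=O(\eta^{(d+1)/2})$;*

*(b) $\mu(\eta)=\Theta(\eta^d)$ if $B$ is a polytope;*

*(c) $\mu(\eta)=\Theta\big(\eta^{1+(d-1)/\min(p,2)}\big)$ for $\ell_p$ with $1\le p<\infty$.*

Thus the four distances tested by Shin et al. are not interchangeable: $\ell_1$ costs $L^d$, while $\ell_2,\ell_3,\ell_4$ cost $L^{(d+1)/2}$. By (a), every norm with $d\ge2$ requires $\tilde\Omega(nL^{3/2})$ calls at $\varepsilon=1/100$. For large $L$, a budget of $O(nL)$ sequential calls per round therefore forces regret $T/300$.

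**Discussion.** Assuming that a single token barely changes the utility does not restore the $O(nL)$ budget. Given a hard instance in $\ell_p^d$, define one in $\ell_p^{d+1}$ by
$$e'(\mathbf y)=(e(\mathbf y),0)\ \text{ for }|\mathbf y|<L,\qquad e'(\mathbf y)=(0,u(\mathbf y))\ \text{ for }|\mathbf y|=L,$$
and let the utility be the last coordinate. Norm-DDMC and the $d$-dimensional lower bound carry over. In our construction the last token does not affect $u$, so all one-token extensions of a prefix now have exactly the same utility.

## 6 Conclusion

When DDMC is imposed on embeddings, the smallest cap of the unit ball determines the cost of decoding. The assumption gives polynomial bounds for low-dimensional representations, such as a few reward scores. For full LLM embeddings, the exponential dependence on $d$ means that further structure is needed. We leave open the logarithmic gaps for small vocabularies and for random access.

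## A Related work

**Planning and trimming.** Decoding under norm-DDMC is planning in an unknown deterministic system with nonexpansive transitions. The $(\varepsilon/L)$-net baseline is the classical trimming of a dynamic program (see Woeginger, 2000). Yang, Ni and Wang (2019) bound regret in deterministic Lipschitz systems by covering and packing numbers, which do not distinguish norms in a fixed dimension. For $d=1$, the idea of trimming without accumulating error goes back to the subset-sum algorithm of Kellerer et al. (2003). Our contribution concerns $d\ge2$.

**Distance approximation.** In Euclidean space, $O(\eta^{-(d-1)/2})$ representatives approximate the distance from far points to a cluster (Arya, Malamatos and Mount, 2009). This is the closest precursor of Lemma B.3, and it essentially gives the Euclidean case of that lemma. Abdelkader et al. (2019) treat smooth convex distances, and Abdelkader and Mount (2026) use Macbeath regions to approximate Euclidean Voronoi diagrams. To our knowledge, the smallest-cap bound for arbitrary norms and the matching decoding lower bound are new.

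**Proof techniques.** Our lenses are Macbeath regions. Packing such regions and comparing them with caps are ideas of Ewald, Larman and Rogers (1970) and Bárány and Larman (1988). Lemma B.2 is a version of that known comparison, which we prove by tilting the centroid inequality of Milman and Pajor (2000). The shell estimate follows Kneser (1951). The last part of the proof of Theorem 4.1(b) follows Arias-Castro, Candès and Davenport (2013), with noise placed in the signal as in Price and Woodruff (2013).

## B Proofs

### B.1 Two facts about caps

For $\|\varphi\|_*=1$, choose a unit vector $v$ with $\langle\varphi,v\rangle=1$, and let $H=\ker\varphi$. Normalize volume as $dt\,dw$ in the coordinates $z=tv+w$, $w\in H$. By symmetry and the Brunn–Minkowski inequality, the volume of the section of $B$ at height $t$ is even and nonincreasing in $|t|$. Hence
$$\operatorname{vol}B\le2\operatorname{vol}_H(B\cap H).\tag{1}$$

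**Lemma B.1.** *For $\lambda,\eta\in(0,1]$, we have $\mu(\lambda\eta)\ge\lambda^d\mu(\eta)$ and $\eta^d/2\le\mu(\eta)\le\eta/2$.*

*Proof.* Shrinking a cap of height $\eta$ by the factor $\lambda$ about $v$ places it inside the cap of height $\lambda\eta$. This gives the first claim and, since $\mu(1)=1/2$, the lower bound. The upper bound follows from the monotonicity of the sections. ∎

**Lemma B.2.** *Let $m$ be an interior point of a convex body $\Omega\subset\mathbb R^d$. Some closed halfspace $W$ containing $m$ satisfies*
$$\operatorname{vol}(\Omega\cap W)\le2^d\operatorname{vol}\big(\Omega\cap(2m-\Omega)\big).$$

*Proof.* Take $m=0$. The integral $\int_\Omega \exp\langle\omega,z\rangle\,dz$ tends to infinity with $\omega$, so it attains its minimum $Z$ at some $\omega$. By first-order optimality, the density $\psi(z)=\exp\langle\omega,z\rangle/Z$ on $\Omega$ has mean zero. Let $W=\{z:\langle\omega,z\rangle\ge0\}$, or any halfspace containing $0$ if $\omega=0$. Then $\operatorname{vol}(\Omega\cap W)\le Z$.

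Put $U(z)=\operatorname{vol}(\Omega\cap(2z-\Omega))$, which is log-concave by Brunn–Minkowski. The midpoint $X$ of two independent samples from $\psi$ has mean zero and density
$$\chi(z)=2^dU(z)\exp(2\langle\omega,z\rangle)/Z^2.$$
By Jensen's inequality,
$$0\le\mathrm{KL}(\chi\,\|\,\psi)=\mathbb E\ln\frac{2^dU(X)}Z\le\ln\frac{2^dU(0)}Z.$$
Thus $Z\le2^dU(0)$. ∎

### B.2 Proof of Theorem 3.1

**Lemma B.3.** *Let $R>0$, $0<\eta\le1/2$ and $P=\mathrm{Prune}(C,R,\eta)$. Then*
$$|P|\le(2d+1)(2+2/R)^d\,\frac{\eta}{\mu(\eta)},$$
*and every $x\in\mathbb R^d$ satisfies*
$$\operatorname{dist}(x,P)\le\max\{3R,\ \operatorname{dist}(x,C)+2R\eta\}.$$

*Proof.* Write $F=\operatorname{dist}(\cdot,C)$.

*(Lenses are large.)* For a tight pair $(x,c)$, let $m=(x+c)/2$ and $\Omega=B(c,R)$. The lens equals $\Omega\cap(2m-\Omega)$. Since $\|m-c\|=R(1-\eta)$, every halfspace containing $m$ contains a cap of $\Omega$ of relative height $\eta$. By Lemma B.2, the lens has volume at least $(R/2)^d\mu(\eta)\operatorname{vol}B$.

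*(Lenses lie in a thin shell.)* A point $z$ of the lens satisfies $F(z)\le R$ and $F(z)\ge F(x)-R=R(1-2\eta)$.

Partition $A=\{F\le R\}$ into cells according to the nearest point of $C$, breaking ties by a fixed order. By the triangle inequality, each cell is star-shaped about its point of $C$. Shrinking every cell about that point by a factor $\lambda<1$ gives disjoint subsets of $\{F\le\lambda R\}$. Hence $\operatorname{vol}\{F\le\lambda R\}\ge\lambda^d\operatorname{vol}A$. It follows that the shell $\{R(1-2\eta)\le F\le R\}$ has volume at most
$$\big(1-(1-2\eta)^d\big)\operatorname{vol}A\le2d\eta(1+R)^d\operatorname{vol}B.$$

A family of disjoint lenses therefore has at most $2d(2+2/R)^d\eta/\mu(\eta)$ members. The separated part of $P$ has at most $(1+2/R)^d$ points, because the balls of radius $R/2$ around them are disjoint. Since $\eta/\mu(\eta)\ge1$, the size bound follows.

*(Approximation.)* If $F(x)<2R(1-\eta)$, the separated part gives $\operatorname{dist}(x,P)\le F(x)+R\le3R$.

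Otherwise, let $c$ be a nearest point of $C$ to $x$. Let $x'$ be the point of the segment $[c,x]$ at distance $2R(1-\eta)$ from $c$. Then $(x',c)$ is tight. By maximality, its lens meets the lens of a selected pair $(x'',c'')$, so $\|x'-c''\|\le2R$. Therefore
$$\|x-c''\|\le F(x)-2R(1-\eta)+2R=F(x)+2R\eta.\qquad∎$$

To prove the theorem, take $R=\varepsilon/5$ and $\eta=1/L$. Let
$$\delta_k=\max_{|\mathbf y|=k}\operatorname{dist}(e(\mathbf y),e(Y_k)),$$
so that $\delta_0=0$. By norm-DDMC, the embedding of every sequence of length $k$ is within $\delta_{k-1}$ of $C_k$. Lemma B.3 gives $\delta_k\le\max\{3R,\delta_{k-1}+2R/L\}$, and hence $\delta_k\le3R+2Rk/L\le\varepsilon$.

Since $2+2/R\le12/\varepsilon$ and $2d+1\le3^d$, we have $|Y_k|\le(36/\varepsilon)^d/(L\mu(1/L))$. Multiplying by $nL$ bounds the number of calls. ∎

### B.3 Proof of Theorem 4.1

Set
$$S=\lceil L/(4h)\rceil\ge150,\qquad\eta=1/S,\qquad\rho=12\varepsilon.$$
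Let $\varphi$ attain $\mu(\eta)$, take $v$ and $H$ as in B.1, and put $\theta=\varphi$.

We use the following encoding twice. For any real $A\in[1,n^h]$, there are integers $n_1,\dots,n_h\in[1,n]$ whose product lies in $(A/2,A]$. Take as many factors $n$ as fit, round the next factor down, and let the rest be $1$. Identifying $\mathcal V$ with $\{0,\dots,n-1\}$, a block of $h$ tokens then spells the *code* $\alpha$ with digits $\alpha_j=\tau_j\bmod n_j$.

#### Separated offsets

Given vectors $w_j(i)\in H$, the *offset* of a code is $w(\alpha)=\sum_jw_j(\alpha_j)$. Call $\alpha$ *good* if, for every other code $\alpha'$,
$$\|tv+w(\alpha)-w(\alpha')\|\ge|t|+\rho\eta\qquad\text{for all }|t|\le\rho.\tag{2}$$

**Lemma B.4.** *Let $\beta=4d(4h\rho)^{d-1}\mu(\eta)/\eta$. There are an encoding and vectors $w_j(i)\in H$ of norm at most $1/(2h)$ for which the number $G$ of good codes is at least $\max\{1,1/(8\beta)\}$.*

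*Proof.* If $\beta>1/2$, use a single code with offset zero. This covers $d=1$, where $\beta=2$.

Otherwise, Lemma B.1 gives $\beta\ge(4h\rho\eta)^{d-1}\ge(\varepsilon/L)^d\ge n^{-h}$. We may therefore take an encoding with $N$ codes, where $1/(4\beta)<N\le1/(2\beta)$.

Let $D=\{w\in H:\|v+w\|\le1/(1-\eta)\}$. The cap of height $\eta$ contains the cone with apex $v$ and base $(1-\eta)(v+D)$. This cone has volume $(\eta/d)(1-\eta)^{d-1}\operatorname{vol}_HD$. By (1) and $\eta\le1/2$,
$$\frac{\operatorname{vol}_HD}{\operatorname{vol}_H(B\cap H)}\le d\,2^d\,\frac{\mu(\eta)}\eta.$$

If $w\in H$ lies outside $\rho D\cup(-\rho D)$, then $\|\rho v\pm w\|\ge\rho(1+\eta)$. The triangle inequality then gives $\|tv+w\|\ge|t|+\rho\eta$ for all $|t|\le\rho$.

Draw the $w_j(i)$ independently and uniformly from $(B\cap H)/(2h)$. Two distinct codes $\alpha,\alpha'$ differ in some digit $j$. Conditioning on all vectors except $w_j(\alpha_j)$ gives
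$$\Pr\big[w(\alpha)-w(\alpha')\in\rho D\cup(-\rho D)\big]\le2(2h\rho)^{d-1}\cdot d\,2^d\frac{\mu(\eta)}\eta=\beta.$$
Each code is thus good with probability at least $1-N\beta\ge1/2$. Some realization has $G\ge N/2$. ∎

#### The instance

Fix the offsets from Lemma B.4. Use a second encoding to index $K$ *lanes*, where $1/(16\rho)<K\le1/(8\rho)$. A *choice* is a pair of a good code and a token, so there are $M=nG$ choices.

For every lane, every stage $s\le S$ and every choice, independently draw
$$b\sim\mathrm{Bernoulli}(1/M),\qquad\zeta\sim N(0,\sigma^2),\qquad\text{where }\sigma^{-2}=512\ln(200KSM).$$
The *gain* of the choice is $b+\bar\zeta$, where $\bar\zeta$ is $\zeta$ clipped to $[-1/16,1/16]$. The choice is a *needle* if $b=1$. A pair whose code is not good has gain $0$. Finally, draw a uniform lane $k^*$ independently.

The first $h$ tokens of a sequence select a lane $k\in\{1,\dots,K\}$. Each of the next $S$ blocks of $h+1$ tokens is a stage, consisting of a code and a *closing* token. The *score* $\Gamma_s$ is the sum of the gains in the first $s$ stages, and the *height* is
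$$x_s=k\rho(3-s\eta)+\tfrac12\rho\eta\,\Gamma_s.$$

The embedding is defined as follows.

1. Start from $e(\emptyset)=3\rho v$. Each of the first $h$ tokens adds $3\rho v$ times its digit times its mixed-radix place value, ending at $x_0v$.
2. Within stage $s$, the $j$-th token adds $w_j(\alpha_j)$ for $j\le h$. The closing token sets the embedding to $x_sv$.
3. After stage $S$, tokens change nothing until position $L$. There the embedding becomes $(1/2+\text{bonus})\,v$, where
$$\text{bonus}=\mathbf 1\{k=k^*\}\cdot\tfrac12\rho\eta\,(\Gamma_S-S/4)_+.$$

This fits in length $L$, since $h+S(h+1)+1=(S+1)(h+1)\le L/2+4h\le L$.

The term $\frac12\rho\eta\Gamma_s$ always lies in $[-\rho/32,17\rho/32]$. So, at a given stage, heights in the same lane differ by at most $\rho$, and a height in a higher lane exceeds one in a lower lane by at least $\rho$.

Heights lie in $[0,4\rho K]\subset[0,1/2]$, partial offsets have norm at most $1/2$, and the bonus lies in $[0,\rho]$. Thus $e$ takes values in $B$ and utilities are nonnegative. Every response without a positive bonus has utility at most $1/2$.

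#### Verifying norm-DDMC

Tokens other than closing tokens and the last token act as translations, which preserve distances.

Consider two prefixes that receive the same closing token. Let their lanes be $k\ge k'$, their heights $x,x'$, and their new gains $g,g'$. Applying $\varphi$ shows that their distance is at least $|x-x'|$. Their new distance is $|\Delta|$, where
$$\Delta=x-x'-(k-k')\rho\eta+\tfrac12\rho\eta(g-g'),\qquad|g-g'|\le2.$$

- If $k>k'$, then $0<\Delta\le x-x'$.
- If $k=k'$ and $g=g'$, then $\Delta=x-x'$.
- If $k=k'$ and $g\ne g'$, the two codes differ and at least one is good. By (2), the old distance is at least $|x-x'|+\rho\eta\ge|\Delta|$.

At the last token, the bonus is a 1-Lipschitz function of the height within each lane. Prefixes in different lanes are at distance at least $\rho$, and their bonuses differ by at most $\rho$. Hence norm-DDMC holds for every realization.

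#### Reduction to solving lanes

Each stage of lane $k^*$ independently contains a needle with probability $1-(1-1/M)^M>0.63$. By Hoeffding's inequality and $S\ge150$, at least $S/2$ stages contain one with probability at least $0.99$. In that event, some response has score at least $S/2-S/16$, and hence bonus at least $3\rho/32>\varepsilon$. Every $\varepsilon$-optimal response then has a positive bonus.

By fixing its random seed, we may assume that the decoder is deterministic. Let it make at most $Q$ calls. Its *null run* is its run on the same gains with all bonuses set to zero. A lane is *solved* if the null run calls a sequence in that lane that completes all stages with score greater than $S/4$.

If $k^*$ is not solved, the true run coincides with the null run and the output has no bonus. The null run is independent of $k^*$. Therefore
$$\Pr[\text{success}]\le0.01+\frac{\mathbb E[\text{number of solved lanes}]}K.\tag{3}$$

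Lemma B.1 gives $\mu(\eta)\le(4h)^d\mu(1/L)$. Together with Lemma B.4 and $S\eta=1$, this yields
$$KSM\ge\frac n{512\,d\,\rho\,(4h\rho)^{d-1}\mu(\eta)}\ge\frac n{128\,d\,(192h^2\varepsilon)^d\,\mu(1/L)}.\tag{4}$$

#### Sequential decoders

A sequential call involves at most one gain that no earlier call involved. Reveal its pair $(b,\zeta)$. Given everything revealed earlier, it is a needle with probability $1/M$. So at most $Q/M$ needles are revealed in expectation.

Noise contributes at most $S/16$ to a score, so a solved lane contains more than $3S/16$ revealed needles. By (3),
$$\Pr[\text{success}]\le0.01+\frac{16Q}{3KSM}.$$
This is less than $2/3$ when $Q\le KSM/9$. Part (a) follows from (4), with the factor $d\le2^d$ absorbed into $c^d$.

#### Random-access decoders

Now $M\ge n\ge100$. Tell the decoder the current score of every sequence it calls, which determines the answer in the null run. Replace each gain by its unclipped value $b+\zeta$, and define the decoder arbitrarily, within its budget, on histories that were previously impossible. Since
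$$\Pr[|\zeta|>1/16]\le\frac1{100KSM},$$
no clipping occurs anywhere with probability at least $0.99$, and in that event the run is unchanged.

Put $q_0=\sigma^2SM/1250$ and $q=\lfloor q_0\rfloor$. Fix a lane and condition on the gains in all other lanes. Write $b,\zeta\in\mathbb R^{SM}$ for the variables of this lane. Each call in the lane reveals a known linear functional of $b+\zeta$.

Among the first $q$ calls in the lane, take the first that completes all stages with score greater than $S/4$. Let $J$ be the set of coordinates it uses, with $J=\emptyset$ if there is no such call. Then $|J|\le S$, and $J$ is determined by the first $q$ answers.

By adaptive Gram–Schmidt orthogonalization, these answers are equivalent to the values $\langle f_t,b+\zeta\rangle$ for $t\le q$. Here each $f_t$ is determined by earlier answers, and is either zero or a unit vector orthogonal to its predecessors. Given $b$ and the earlier answers, $\langle f_t,\zeta\rangle$ has law $N(0,\sigma^2)$ whenever $f_t\ne0$.

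For a coordinate $j$, let $P_j^0$ and $P_j^1$ be the joint laws of the other bits and these answers, given $b_j=0$ and $b_j=1$ respectively. The chain rule and $\Pr[b_j=0]\ge1/2$ give
$$\sum_j\mathrm{KL}(P_j^0\|P_j^1)=\sum_{j,t}\frac{\mathbb E[f_{t,j}^2\mid b_j=0]}{2\sigma^2}\le\sum_{j,t}\frac{\mathbb E f_{t,j}^2}{\sigma^2}\le\frac q{\sigma^2}.$$
By Pinsker's inequality and Cauchy–Schwarz, the expected number of needles in $J$ is
$$\begin{aligned}
\frac1M\sum_jP_j^1(j\in J)
&\le\frac1M\sum_j\Big(2\Pr[j\in J]+\sqrt{\mathrm{KL}(P_j^0\|P_j^1)/2}\Big)\\
&\le S\left(\frac2M+\sqrt{\frac q{2\sigma^2SM}}\right)\le0.04\,S.
\end{aligned}$$
By Markov's inequality, $J$ contains more than $3S/16$ needles with probability at most $0.22$.

When there is no clipping, a solved lane either has such a set $J$ or receives more than $q_0$ calls. At most $Q/q_0$ lanes are of the second kind. By (3),
$$\Pr[\text{success}]\le0.01+0.01+0.22+\frac Q{Kq_0}.$$
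This is less than $2/3$ when $Q\le0.4Kq_0$.

Finally, $G\le(L/\varepsilon)^d$ by the proof of Lemma B.4, so $\sigma^{-2}=O(d\ln(nL/\varepsilon))$. Part (b) follows from (4) after decreasing $c$. ∎

### B.4 Proof of Corollary 5.1

(a) In each round, run LensBeam and offer the embeddings of $Y$ to the OFUL algorithm. We use Theorem 3 of Abbasi-Yadkori et al. (2011), with failure probability $1/T$. For bounded features, parameter and noise, and action sets that may change arbitrarily, it gives expected regret $O(\sqrt T\log T)$ against the best offered action. The constant depends only on $d$ and these bounds. By Theorem 3.1, the best offered action is $\varepsilon$-optimal, which adds at most $\varepsilon T$.

(b) Use $T$ distinct queries, each carrying an independent instance from Theorem 4.1 with the same $\theta$. Earlier rounds are independent of the current instance. Each round therefore has regret greater than $\varepsilon$ with probability at least $1/3$. ∎

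### B.5 Proof of Proposition 5.2

(a) The lower bound is in Lemma B.1. For the upper bound, rescale so that $B$ lies in the Euclidean unit ball and touches its boundary at $v$. The functional $\langle v,\cdot\rangle$ has dual norm one. Its cap lies inside a Euclidean cap of volume $O(\eta^{(d+1)/2})$.

(b) Choose a functional that is maximized at a single vertex. For small $\eta$, its cap is a fixed pyramid scaled by $\eta$, with volume $O(\eta^d)$. Part (a) gives the matching lower bound.

(c) The cap cut off by the first coordinate satisfies $\|(z_2,\dots,z_d)\|_p^p\le p\eta$, so its volume is $O(\eta^{1+(d-1)/p})$. Together with (a), this gives the upper bound.

For the lower bound, let $r=\min(p,2)$. We use the inequality
$$\|v+w\|_p^r+\|v-w\|_p^r\le2\|v\|_p^r+2p\|w\|_p^r.$$
For $p\le2$, it follows by summing $|a+b|^p+|a-b|^p\le2(a^2+b^2)^{p/2}\le2|a|^p+2|b|^p$ over coordinates. For $p\ge2$, it holds even with $2(p-1)$ in place of $2p$, by the 2-uniform smoothness of $\ell_p$ (Ball, Carlen and Lieb, 1994).

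Take any $\varphi,v,H$ as in B.1. For $w\in H$ we have $\|v\pm w\|_p\ge1$, and hence $\|v+w\|_p\le1+2p\|w\|_p^r$. The cap therefore contains every point $t(v+w)$ with
$$1-\eta\le t\le1-\eta/2,\qquad w\in H,\qquad\|w\|_p\le(\eta/(4p))^{1/r}.$$
By (1), this set has relative volume $\Omega(\eta^{1+(d-1)/r})$, uniformly in $\varphi$. ∎
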